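# A Constrained Bernstein Algorithm with Uniformly Bounded Memory on Every Polynomial Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time planners need optimization algorithms whose time and memory can be budgeted in advance. Kousik, Zhang, Zhao, and Vasudevan bounded both for their Parallel Constrained Bernstein Algorithm (PCBA). However, their bounds require regular minimizers, and their memory bound is asymptotic and depends on the problem. This paper adds linear programs on Bernstein coefficients to PCBA, obtaining the Critical-point Bernstein Algorithm (CBA). On every problem with $l$ variables, degree $d$, $\alpha$ inequalities, and $\beta$ equalities, CBA keeps at most $(2d)^l\binom{\alpha+2\beta+2l}{l}$ boxes after each iteration. The minimizers may be degenerate or infinite in number, and no constraint qualification is needed. The iteration bound falls from $\log_2(1/\epsilon)+O(1)$ to $\frac12\log_2(1/\epsilon)+O(1)$. For inequality constraints, CBA's expensive test can be omitted after adding one random affine function of size $\sigma$ to the data. The expected number of boxes is then $O(\sigma^{-l/2})$, regardless of the number of constraints. Examples show that both memory bounds have the right order.

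## I. Introduction

A receding-horizon planner must solve an optimization problem before each deadline, on hardware with fixed memory. Its constraints come from sensor data, so they may be repeated, tangent, or barely consistent. A useful guarantee should therefore hold without regularity assumptions, apply from the first iteration, and have constants that are known beforehand.

Kousik, Zhang, Zhao, and Vasudevan [1] introduced PCBA for the Polynomial Optimization Problems (POPs) that arise in such a planner. Their main result has two parts. First, suppose the linear independence constraint qualification (LICQ) holds at all global minimizers, and a constraint is active at one of them. Then PCBA stops within

$$\left\lceil\max\{C,\ -\log_2\delta,\ -\log_2\epsilon_{\rm eq}+C,\ -\log_2\epsilon+C\}\right\rceil \tag{1}$$

iterations [1, Theorem 17]. Here $\delta$, $\epsilon_{\rm eq}$, and $\epsilon$ are the step, equality, and optimality tolerances. Second, under a further condition on the critical cone, the number of stored boxes is eventually bounded by a problem-dependent constant [1, Theorem 18].

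The proof of the second part uses linear growth of the cost away from each of finitely many minimizers. Without this growth, PCBA can store $\Omega(\epsilon^{-(l-1)/2})$ boxes, even when minimizing a linear function over a ball (§V-A). An unconditional bound thus requires a stronger cut-off test. This paper provides one.

### A. Related Work

*1) Bernstein Algorithms:* PCBA parallelizes the method of [2]. Linear programming (LP) relaxations in the Bernstein basis appear in [3], [4], and constant linear combinations of equations are used to discard boxes in [5]. In one variable, the one-circle theorem bounds the number of surviving intervals in terms of the degree [6]. We use an analogue of that theorem for ideals.

*2) The Cluster Problem:* The accumulation of boxes near minimizers was analyzed in [7], [8]. The closest work is by Kannan and Barton [9], [10], who treat constrained problems. They establish second-order convergence of relaxations at KKT points and give growth conditions under which clusters stay bounded. Other remedies include exclusion regions [11], third-order quasi-bounds [12], and higher-order tests for certain isolated singular solutions [13]. These guarantees depend on the behavior of the problem near its minimizers. To our knowledge, no earlier branch-and-bound analysis bounds the number of boxes over all POPs of a given size. Tightening constraints to obtain feasible points, as we do, appears in [14].

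*3) Algebraic and Probabilistic Methods:* Algebraic algorithms solve arbitrary POPs in polynomial time in fixed dimension [15], and Jacobian minors are used in semidefinite relaxations [16]. Our deformation adapts that of Jeronimo, Perrucci, and Tsigaridas [17], where the root count (5) also appears. The product in Lemma 12 is the one used to construct stable polynomials in zero-dimensional ideals (see [18] and its references). Our probabilistic bound is a smoothed analysis [19], and its proof is motivated by Minty's parameterization of monotone operators [20].

### B. Contributions and Paper Organization

First, we define CBA and prove it correct (§III). Second, we halve the accuracy terms in (1) under weaker hypotheses, and prove our main result, a **memory bound that holds for every POP and is independent of its coefficients** (§IV-B). Third, we prove an **expected memory bound independent of the number of constraints** for a cheaper variant (§IV-C). Fourth, we give matching lower bounds (§IV-A and §V). Notation is in §II, conclusions are in §VI, and the longer proofs are in the Appendix.

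## II. Preliminaries

### A. Notation

Let $\mathbf u=[0,1]^l$. A box $\mathbf x=\prod_r[\underline x_r,\overline x_r]$ has maximum width $|\mathbf x|$. A *level-$n$ box* is a closed cell of the uniform grid of width $2^{-n}$ on $\mathbf u$. Its enlargement is

$$\mathbf x^+=(\mathbf x+[-2^{-n},2^{-n}]^l)\cap\mathbf u.$$

Degree means total degree. Arithmetic is exact and has unit cost.

### B. Polynomial Optimization Problems

We consider

$$p^*=\min\{p(x):x\in\mathbf u,\ g_i(x)\le0\ (1\le i\le\alpha),\ h_j(x)=0\ (1\le j\le\beta)\}, \tag{P}$$

with $p^*=+\infty$ if (P) is infeasible. All polynomials have degree at most $d$, where $d\ge2$.

Let $\|f\|$ be the sum of the absolute values of the coefficients of the *nonlinear* monomials of $f$. Fix $\zeta>0$ such that $\zeta\ge\binom d2\|f\|$ for all $f\in\{p,g_i,h_j\}$, and put

$$\eta_n=\zeta\,4^{-n}.$$

### C. Bernstein Form

The Bernstein basis polynomials $b_J$ on a box are nonnegative there, are positive in its interior, and sum to one. The *patch* $B_f(\mathbf x)$ is the coefficient vector of $f$ in the basis of multi-degree $(d,\dots,d)$.

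Let $\xi_J$ have coordinates $\underline x_r+(\overline x_r-\underline x_r)j_r/d$. For a probability vector $w=(w_J)$, put $x(w)=\sum_Jw_J\xi_J\in\mathbf x$. The following is a version of the standard quadratic error estimate.

**Lemma 1.** *For $\mathbf x\subset\mathbf u$, $f\in\{p,g_i,h_j\}$, and any probability vector $w$,*

$$|w\cdot B_f(\mathbf x)-f(x(w))|\le\zeta|\mathbf x|^2.$$

*Proof.* Write $f=\sum_Ic_Iu^I$ in the coordinates $u\in[0,1]^l$ of $\mathbf x$. The affine part contributes no error, since its Bernstein coefficients are its values at the $\xi_J$. Each $u^I$ has values and Bernstein coefficients in $[0,1]$. Thus the error is at most $\sum_{|I|\ge2}|c_I|$.

If $f$ is a monomial of degree $k$, every $c_I$ is nonnegative. The sum then equals $f(\overline x)-f(\underline x)-\nabla f(\underline x)\cdot(\overline x-\underline x)$, which is at most $\binom k2|\mathbf x|^2$ by Taylor's theorem. Summing over monomials finishes the proof. ∎

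### D. Determinantal Ideals

We use the following classical result.

**Theorem 2** ([21]; see also [22, Theorem 18.18]). *Suppose the maximal minors of an $a\times b$ matrix over a complex polynomial ring, with $a\le b$, generate a proper ideal. This ideal has codimension at most $b-a+1$. If equality holds, the quotient ring is Cohen–Macaulay.*

Recall also that in a graded Cohen–Macaulay ring, every homogeneous system of parameters is a regular sequence.

## III. Critical-point Bernstein Algorithm

This section states the algorithm, defines its tests, and proves that its output is correct.

### A. Algorithm Summary

Put $m=\alpha+2\beta+l$. An *item* is a pair $(\mathbf x,\mathcal S)$, where $\mathbf x$ is a box and $\mathcal S$ is a family of subsets of $\{1,\dots,m\}$. These subsets are the candidate active sets on $\mathbf x$.

**Algorithm 1 (CBA).** Set $p_{\rm up}=+\infty$. Initialize the list $\mathcal L$ with one item, consisting of $\mathbf u$ and all subsets of size at most $l$. For $n=1,2,\dots$:

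1. Replace each item by its $2^l$ level-$n$ children, which inherit $\mathcal S$.
2. Solve the upper LP (3) on each child. Let $\hat x$ be the best candidate found so far, if any, and set $p_{\rm up}=p(\hat x)$.
3. Solve the lower LP (2) on each child. Delete the child if $\lambda(\mathbf x)=+\infty$ or $\lambda(\mathbf x)>p_{\rm up}$.
4. Remove from each $\mathcal S$ the sets excluded on $\mathbf x$ (Definition 5). Delete items with $\mathcal S=\emptyset$.
5. Set $p_{\rm lo}=\min\{p_{\rm up},\min_{\mathcal L}\lambda(\mathbf x)\}$. Stop if $\mathcal L$ is empty, or if $p_{\rm up}-p_{\rm lo}\le\epsilon$ and $2^{-n}\le\delta$.

On stopping, return $\hat x$, or report infeasibility if no candidate was found.

As in PCBA, one iteration halves every side, and the boxes can be processed in parallel. We write $\mathcal L_n$ for the list after iteration $n$, taken to be empty if the algorithm stopped earlier. The variant without Step 4 is called **CBA₀**.

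### B. Tolerances

**Definition 3.** Let $\epsilon,\epsilon_{\rm eq},\delta>0$ and $\epsilon_{\rm in}\ge0$. A point $x\in\mathbf u$ is *admissible* if $g_i(x)\le\epsilon_{\rm in}$ and $|h_j(x)|\le\epsilon_{\rm eq}$ for all $i,j$.

The setting of [1] is $\epsilon_{\rm in}=0$. We also allow $\epsilon_{\rm in}>0$, because without a constraint qualification the feasible set can be a single irrational point.

### C. Bounding Programs

For a level-$n$ box, the lower and upper LPs are

$$\lambda(\mathbf x)=\min_w\{w\cdot B_p(\mathbf x):\ w\cdot B_{g_i}(\mathbf x)\le0,\ w\cdot B_{h_j}(\mathbf x)=0\}, \tag{2}$$

$$\min_w\{w\cdot B_p(\mathbf x^+):\ w\cdot B_{g_i}(\mathbf x^+)\le\epsilon_{\rm in}-9\eta_n,\ |w\cdot B_{h_j}(\mathbf x^+)|\le\epsilon_{\rm eq}-9\eta_n\}. \tag{3}$$

Here $w$ ranges over probability vectors, and conditions on $g_i,h_j$ are always understood for all $i,j$. An optimizer of (3) gives the *candidate* $x(w)\in\mathbf x^+$.

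**Lemma 4.** *Let $\mathbf x$ be a level-$n$ box.*

- *(a) If $y\in\mathbf x$ is feasible for (P), then $\lambda(\mathbf x)\le p(y)$.*
- *(b) If $\lambda(\mathbf x)<\infty$, some $z\in\mathbf x$ satisfies $g_i(z)\le\eta_n$, $|h_j(z)|\le\eta_n$, and $p(z)\le\lambda(\mathbf x)+\eta_n$.*
- *(c) Every candidate is admissible. If $y\in\mathbf x^+$ satisfies $g_i(y)\le\epsilon_{\rm in}-9\eta_n$ and $|h_j(y)|\le\epsilon_{\rm eq}-9\eta_n$, then (3) gives a candidate of cost at most $p(y)+9\eta_n$.*

*Proof.* The weights $w_J=b_J(y)$ give $w\cdot B_f=f(y)$, which proves (a). For (b), apply Lemma 1 to an optimizer of (2). For (c), use both observations on $\mathbf x^+$, whose width is at most $3\cdot2^{-n}$. ∎

### D. Cut-Off Test

Step 4 tests first-order optimality, with ties between minimizers broken symbolically. List the polynomials $g_i,h_j,-h_j$ as $c_1,\dots,c_{m-l}$, and put

$$P_i(x)=\frac1{i+1}+\sum_{r=1}^l\frac{x_r^d}{i+r+1},\qquad 0\le i\le m.$$

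For $t>0$, define

$$\begin{aligned}f_0&=p+tP_0,\\ f_i&=c_i-tP_i&&(1\le i\le m-l),\\ f_{m-l+r}&=x_r^2-x_r+t^2P_{m-l+r}&&(1\le r\le l).\end{aligned} \tag{4}$$

Let $S\subset\{1,\dots,m\}$ have size $s\le l$. Its *critical equations* $F_k$, with nominal degrees $e_k$, are:

- the polynomials $f_i$, $i\in S$, with $e_k=d$;
- the minors of order $s+1$ of the Jacobian of $(f_i)_{i\in S\cup\{0\}}$, with $e_k=(s+1)(d-1)$. There are none if $s=l$.

They generate an ideal $I_S(t)\subset\mathbb C[x]$. Set

$$D_s=\binom ls d^s(d-1)^{l-s}, \tag{5}$$

$$W_S(t)=\Big\{\sum_kq_kF_k:\ q_k\in\mathbb R[x],\ \deg q_k\le D_s-e_k\Big\}.$$

**Definition 5.** The set $S$ is *excluded* on $\mathbf x$ if, for all sufficiently small $t>0$, some polynomial in $W_S(t)$ has only positive Bernstein coefficients on $\mathbf x$ in multi-degree $(D_s,\dots,D_s)$.

After scaling, this asks whether a linear system "all coefficients are at least 1" is feasible. Its entries are polynomials in $t$, and its size depends only on $l$ and $d$. Such asymptotic LPs are classical [23]. For example, Fourier–Motzkin elimination decides the question if the sign of each polynomial in $t$ is read from its lowest nonzero coefficient. This also shows that *feasibility is the same for all sufficiently small $t>0$*. No numerical value of $t$ is ever chosen.

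**Lemma 6.** *For all but finitely many $t>0$:*

- *(a) no $l+1$ of the polynomials $f_1,\dots,f_m$ have a common zero;*
- *(b) for each $S$ of size $s\le l$, we have $\dim\mathbb C[x]/I_S(t)\le D_s$, and $W_S(t)$ contains every real element of $I_S(t)$ of degree at most $D_s$.*

The proof is in the Appendix. We now show that the tests preserve an exact minimizer of the original problem.

**Theorem 7 (Cut-Off Test).** *If (P) is feasible, it has a global minimizer $x^*$ such that, after each iteration of CBA or CBA₀, either a listed box contains $x^*$ or $p_{\rm up}<p^*$. Consequently $p_{\rm lo}\le p^*$, a report of infeasibility is correct, and a returned point is admissible with $p(\hat x)\le p^*+\epsilon$.*

*Proof.* Let $\bar x$ be a global minimizer, let $o$ be the center of $\mathbf u$, and put $y_t=\bar x+t^{3/2}(o-\bar x)$. At $y_t$ we have $c_i\le O(t^{3/2})$ and $x_r^2-x_r\le-t^{3/2}/4$. Also, $1/(m+1)\le P_i\le l+1$ on $\mathbf u$. Hence, for small $t$, the point $y_t$ is feasible for

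$$\min\{f_0(x):x\in\mathbf u,\ f_1(x)\le0,\dots,f_m(x)\le0\}. \tag{6}$$

Let $x_t$ solve (6), with active set $S$. The last $l$ constraints place $x_t$ in the interior of $\mathbf u$. Lemma 6(a) gives $|S|\le l$ for small $t$. By Lagrange's rule, the gradients of $f_i$, $i\in S\cup\{0\}$, are linearly dependent at $x_t$. Thus every element of $W_S(t)$ vanishes at $x_t$.

Choose $t_k\downarrow0$ along which $S$ is constant and $x_{t_k}$ converges to a point $x^*$. This point is feasible for (P). Passing to the limit in $f_0(x_t)\le f_0(y_t)$ shows that it is optimal.

Choose nested boxes, one at each level, each containing $x_{t_k}$ for infinitely many $k$. They all contain $x^*$. A polynomial with positive Bernstein coefficients has no zero in the box, so $S$ is excluded on none of them. By Lemma 4(a), Step 3 can delete one of them only if $p_{\rm up}<p^*$. The remaining claims follow from Lemma 4 and Step 5. ∎

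### E. Advantages and Disadvantages of CBA

CBA needs no initial guess, regularity constant, or root finder, and its memory can be allocated before the coefficients are known.

Its disadvantage is the cost of Step 4, whose LPs have $(D_s+1)^l$ rows. Theorem 9 shows that this high degree is necessary for a test of this form. We do not claim a better worst-case operation count than algebraic algorithms [15], and we do not analyze rounding error. The variant CBA₀ uses only patches of the original degree.

## IV. Complexity Analysis

This section bounds the number of iterations and the length of the list. Omitted proofs are in the Appendix.

### A. Unconstrained Case

**Theorem 8.** *Let $\alpha=\beta=0$. For every $p$, CBA has $|\mathcal L_n|\le(8d)^l$ for all $n$, and stops within $\lceil\max\{1,-\log_2\delta,\frac12\log_2(10\zeta/\epsilon)\}\rceil$ iterations.*

This is a special case of Theorems 10(a) and 11 below, since $\binom{2l}l\le4^l$. It covers singular Hessians, boundary minimizers, and curves or surfaces of minimizers. The degree $D_0=(d-1)^l$ used in the test cannot be reduced even by one.

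**Theorem 9.** *Let $l\ge2$ and let $d\ge4$ be even. Suppose $D_0$ is replaced throughout the test by a positive integer $D<(d-1)^l$. For every $n$, there is an unconstrained problem of degree $d$ with $|\mathcal L_n|\ge2^n$ whenever $\delta\le2^{-n}$.*

### B. Constrained Case

**Theorem 10 (Rate of Convergence).** *The following hold for CBA and CBA₀.*

*(a) If $\epsilon_{\rm in}>0$, then on every POP the number of iterations is at most*

$$\left\lceil\max\left\{1,\ -\log_2\delta,\ \frac12\log_2\frac{10\zeta}{\min\{\epsilon,\epsilon_{\rm eq},\epsilon_{\rm in}\}}\right\}\right\rceil.$$

*(b) Let $\epsilon_{\rm in}=0$ and let (P) be feasible. Suppose that for each global minimizer $x^*$ there is $y^*\in\mathbf u$ with $\nabla g_i(x^*)\cdot(y^*-x^*)<0$ whenever $g_i(x^*)=0$. Then the number of iterations is at most*

$$\left\lceil\max\{C,\ -\log_2\delta,\ -\tfrac12\log_2\epsilon_{\rm eq}+C,\ -\tfrac12\log_2\epsilon+C\}\right\rceil,$$

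*where $C$ does not depend on the tolerances.*

LICQ implies the hypothesis of (b) when active faces of $\mathbf u$ are counted as constraints, as in [1]. Part (b) places no condition on the equalities or on the number of minimizers. We now state the main result.

**Theorem 11 (Memory Usage).** *For every POP, all tolerances, and every $n\ge1$, CBA satisfies*

$$|\mathcal L_n|\le\sum_{(\mathbf x,\mathcal S)\in\mathcal L_n}|\mathcal S|\le M:=(2d)^l\binom{\alpha+2\beta+2l}{l}.$$

The proof charges each surviving box to a nearby complex critical point. Let $\Delta(\mathbf x)\subset\mathbb C^l$ be the product of the closed discs with diameters $[\underline x_r,\overline x_r]$.

**Lemma 12.** *Let $I\subset\mathbb C[x]$ be generated by real polynomials, with $\dim\mathbb C[x]/I\le D$. If $I$ has no zero in $\Delta(\mathbf x)$, then it contains a real polynomial of degree at most $D$ whose Bernstein coefficients on $\mathbf x$, in multi-degree $(D,\dots,D)$, are all positive.*

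The lemma involves no condition number, which is why $M$ is independent of the coefficients.

### C. Perturbed Case

The bound $M$ grows like $\alpha^l$, and the planning problems in [1] have hundreds of inequalities. One small random perturbation removes this growth, along with the need for Step 4.

**Theorem 13.** *Take any POP with $\beta=0$, and set $\epsilon_{\rm in}=0$. Let $\phi(x)=a\cdot x+b$, where $(a,b)$ is uniform on $[0,\sigma]^{l+1}$. Run CBA₀ with cost $p+\phi$ and constraints $g_i+\phi\le0$. For every $n\ge1$,*

$$\mathbb E|\mathcal L_n|\le\left(1+\frac l2\right)\left(4+9\sqrt{\zeta/\sigma}\right)^l. \tag{7}$$

*Let $R=\max_{\mathbf u}p-\min_{\mathbf u}p+l\sigma$. If $2^{-n}\le\delta$, then*

$$\Pr(\text{CBA}_0\text{ has not stopped by iteration }n)\le\frac{20\zeta(R+\epsilon)}{\sigma\epsilon}\,4^{-n}. \tag{8}$$

All constraints receive the same perturbation, so repeated constraints stay repeated and LICQ can still fail. Since $0\le\phi\le(l+1)\sigma$ on $\mathbf u$, a returned point satisfies the original constraints exactly. Its cost exceeds that of any point with $g_i\le-(l+1)\sigma$ by at most $\epsilon+(l+1)\sigma$.

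### D. Memory and Operation Counts

The constants in this subsection depend only on $l$ and $d$. The patches of one box occupy $O(m)$ numbers. Programs (2) and (3) have a fixed number of variables, so they take $O(m)$ operations [24]. Each exclusion test takes $O(1)$ operations.

During an iteration, CBA handles at most $2^lM$ pairs $(\mathbf x,S)$. It therefore uses $O(m^{l+1})$ memory and operations per iteration.

For CBA₀, let $0<\gamma<1$, and choose $N\ge\max\{1,-\log_2\delta\}$ so that (8) is at most $\gamma/2$. Apply Markov's inequality to $\sum_{n\le N}|\mathcal L_n|$. With probability at least $1-\gamma$, the whole run takes

$$O\big((\alpha+1)(1+\zeta/\sigma)^{l/2}N/\gamma\big)$$

operations.

### E. Summary

With positive tolerances, CBA solves every POP with uniformly bounded memory and logarithmically many boxes. After one random perturbation, CBA₀ solves inequality-constrained POPs, with any prescribed probability, in time linear in $\alpha$ and logarithmic in $1/\epsilon$.

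## V. Evaluation on Explicit Problems

This section compares the bounds with three families that can be analyzed exactly.

### A. Comparison with PCBA

**Proposition 14.** *Let $l\ge2$. When minimizing $x_1$ subject to $\sum_r(x_r-\frac12)^2\le\frac1{16}$, PCBA needs at least $\log_2(1/\epsilon)$ iterations and stores $\Omega(\epsilon^{-(l-1)/2})$ boxes.*

*Proof.* PCBA's upper bound is the largest cost coefficient on some box that lies entirely in the feasible set. Through iteration $n$, this bound is at least $\frac14+2^{-n}$, while $p^*=\frac14$. Stopping therefore requires $2^{-n}\le\epsilon$.

Moreover, no box containing a feasible point with $x_1=\frac14+2^{-n}$ has been eliminated by then. For $n\ge2$, these points form an $(l-1)$-dimensional ball of radius at least $2^{-n/2-1}$. Covering it takes $\Omega(2^{n(l-1)/2})$ boxes. ∎

This problem satisfies LICQ and the second-order sufficient condition, and its critical cone is a hyperplane. The hypothesis of a "nonempty" critical cone in [1, Theorem 18] must therefore be replaced by the linear growth that its proof uses. CBA solves this problem with $O(\log(1/\epsilon))$ boxes in total.

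### B. Increasing Constraint Problems

**Proposition 15.** *For even $d$ and $\alpha=kl$ with $k\ge1$, CBA attains the bound $M$ to within a factor of $33^l$.*

*Proof.* Take $p=0$ and $\beta=0$. Split $kd$ increasing points of $(0,1)$ into $k$ consecutive blocks of size $d$. For each coordinate $r$ and each block, impose $-\prod_\theta(x_r-\theta)\le0$, with $\theta$ ranging over the block. The feasible set consists of $(1+kd/2)^l$ disjoint boxes.

Repeat the proof of Theorem 7 within a small closed neighborhood of one component. The points $x_t$ approach that component, so they are local minimizers of (6) for small $t$. Since $p_{\rm up}\ge0$, some box meeting the component survives at every level. For small $\delta$, these boxes are eventually distinct for distinct components. Finally,

$$M\le(6\alpha d)^l/l!\le(12e)^l(kd/2)^l,$$

and $12e<33$. ∎

**Proposition 16.** *The exponent $l/2$ of $1/\sigma$ in (7) is optimal for CBA₀.*

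*Proof.* Let $\sigma\le1/48$. Cover $\mathbf u$ by open balls of radius $\sqrt\sigma$ with centers $o_i$. Take $p=0$ and $g_i=\sigma-\|x-o_i\|_2^2$, so that $d=2$ and $\zeta=l$. The perturbed problem is infeasible, so $p_{\rm up}=+\infty$ throughout.

On a level-$n$ box, equal weights on the corner coefficients give $w\cdot B_{g_i+\phi}\le(l+2)\sigma-l\,4^{-n-1}$. Thus all boxes survive while $4^{-n}\ge12\sigma$. At the last such level there are at least $(48\sigma)^{-l/2}$ boxes. ∎

## VI. Conclusion

Bounded memory in Bernstein branch-and-bound does not require regular minimizers. With an LP test of fixed degree, the list length depends only on the dimension, the degree, and the number of constraints. For inequality constraints, one random affine perturbation gives a bounded expected list length without that test, however many constraints there are. Floating-point analysis, a GPU implementation, and an extension of Theorem 13 to equalities remain for future work.

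## References

[1] S. Kousik, B. Zhang, P. Zhao, and R. Vasudevan, "Safe, optimal, real-time trajectory planning with a parallel constrained Bernstein algorithm," arXiv:2003.01758, 2020.

[2] P. S. V. Nataraj and M. Arounassalame, "Constrained global optimization of multivariate polynomials using Bernstein branch and prune algorithm," *J. Global Optim.*, 2011.

[3] H. D. Sherali and C. H. Tuncbilek, "A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique," *J. Global Optim.*, 1992.

[4] M. A. Ben Sassi and S. Sankaranarayanan, "Bernstein polynomial relaxations for polynomial optimization problems," arXiv:1509.01156, 2015.

[5] B. Mourrain and J.-P. Pavone, "Subdivision methods for solving polynomial equations," *J. Symbolic Comput.*, 2009.

[6] W. Krandick and K. Mehlhorn, "New bounds for the Descartes method," *J. Symbolic Comput.*, 2006.

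[7] K. Du and R. B. Kearfott, "The cluster problem in multivariate global optimization," *J. Global Optim.*, 1994.

[8] A. Wechsung, S. D. Schaber, and P. I. Barton, "The cluster problem revisited," *J. Global Optim.*, 2014.

[9] R. Kannan and P. I. Barton, "The cluster problem in constrained global optimization," *J. Global Optim.*, 2017.

[10] R. Kannan and P. I. Barton, "Convergence-order analysis of branch-and-bound algorithms for constrained problems," *J. Global Optim.*, 2018.

[11] H. Schichl, M. C. Markót, and A. Neumaier, "Exclusion regions for optimization problems," *J. Global Optim.*, 2014.

[12] N. Dym, "Quasi branch and bound for smooth global optimization," arXiv:2005.13728, 2020.

[13] E. Allgower, M. Erdmann, and K. Georg, "On the complexity of exclusion algorithms for optimization," *J. Complexity*, 2002.

[14] P. Kirst, O. Stein, and P. Steuermann, "Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints," *TOP*, 2015.

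[15] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM J. Comput.*, 1992.

[16] J. Nie, "An exact Jacobian SDP relaxation for polynomial optimization," *Math. Program.*, 2013.

[17] G. Jeronimo, D. Perrucci, and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications," *SIAM J. Optim.*, 2013.

[18] Y. Bouzidi, T. Cluzeau, G. Moroz, and A. Quadrat, "Computing effectively stabilizing controllers for a class of nD systems," arXiv:1801.04982, 2018.

[19] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

[20] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.

[21] J. A. Eagon and D. G. Northcott, "Ideals defined by matrices and a certain complex associated with them," *Proc. Roy. Soc. A*, 1962.

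[22] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[23] R. G. Jeroslow, "Asymptotic linear programming," *Oper. Res.*, 1973.

[24] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *J. ACM*, 1984.

## Appendix: Proofs

### A. Lemma 6 (Critical Equations)

Divide the three kinds of polynomials in (4) by $t$, $-t$, and $t^2$, respectively. This changes neither $I_S$ nor $W_S$. The results depend polynomially on $\tau=1/t$ and equal $P_i$ at $\tau=0$.

Homogenize the critical equations to their nominal degrees in $H=\mathbb C[x_0,\dots,x_l]$. Let $A_\tau$ be the quotient of $H$ by these forms, and let $E_\tau=A_\tau/x_0A_\tau$.

*Step 1 (Degree bound).* Suppose $E_\tau$ is finite-dimensional. Let $J\subset H$ be generated by the homogenized minors, with $J=0$ if $s=l$. By Theorem 2, $H/J$ has Krull dimension at least $s+1$. Its quotient by $s+1$ forms, namely the homogenized $f_i$ ($i\in S$) and $x_0$, is $E_\tau$. Hence the dimension is exactly $s+1$, the ring $H/J$ is Cohen–Macaulay, and these forms are a regular sequence. In particular, $x_0$ is not a zero divisor in $A_\tau$.

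Let $F\in I_S$ have degree at most $k$, and let $F^h$ be its homogenization to degree $k$. Some $x_0^jF^h$ vanishes in $A_\tau$, so $F^h$ does too. Thus $F=\sum q_iF_i$ with $\deg q_i\le k-e_i$. If $F$ and $\tau$ are real, taking real parts makes the $q_i$ real.

It also follows that the polynomials of degree at most $k$, modulo $I_S$, form a space of dimension $\dim(A_\tau)_k=\sum_{j\le k}\dim(E_\tau)_j$. Therefore

$$\dim\mathbb C[x]/I_S=\dim E_\tau. \tag{9}$$

*Step 2 (The case $\tau=0$).* Every square submatrix of the Cauchy matrix $(1/(i+r+1))$ is nonsingular. The minors are therefore nonzero multiples of $\prod_{r\in T'}x_r^{d-1}$, one for each $T'\subset\{1,\dots,l\}$ of size $s+1$.

At a projective zero, the minors force at most $s$ of $x_1,\dots,x_l$ to be nonzero. The $s$ equations $\sum_{r=0}^lx_r^d/(i+r+1)=0$ force at least $s+1$ of $x_0,\dots,x_l$ to be nonzero. Hence $x_0\ne0$, so $E_0$ is finite-dimensional. Moreover, each affine zero has a support $T$ of size exactly $s$.

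For each such $T$, the equations $P_i=0$ ($i\in S$) determine nonzero values of $x_r^d$ ($r\in T$), which gives $d^s$ zeros. At each zero, the functions $P_i$ ($i\in S$) and $x_r$ ($r\notin T$) are local coordinates. The ideal is locally generated by these $P_i$ and the powers $x_r^{d-1}$ ($r\notin T$), so the multiplicity is $(d-1)^{l-s}$. By (9), $\dim E_0=D_s$.

*Step 3 (General $\tau$).* Choose $k$ with $(E_0)_k=0$. Each $\dim(E_\tau)_j$ is the corank of a matrix whose entries are polynomials in $\tau$. For all but finitely many $\tau$, it is thus at most $\dim(E_0)_j$ for every $j\le k$. Then $E_\tau$ vanishes in degrees $k$ and above, and $\dim E_\tau\le D_s$. Step 1 now gives (b).

For (a), any $l+1$ of the homogenized $P_i$ generate $(x_0^d,\dots,x_l^d)$. By the same corank argument, the corresponding homogenized $f_i$ have a finite-dimensional quotient for all but finitely many $\tau$. They then have no common projective zero. ∎

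### B. Theorem 9 (Degree of the Test)

The Chebyshev polynomial $T_d$ has $d-1$ real nondegenerate critical points, and $T_d\ge-1$ on $\mathbb R$. Hence $\sum_rT_d(y_r)$ has $\mu=(d-1)^l$ real nondegenerate critical points. Choose $\kappa_2,\dots,\kappa_l$ so that $y_1+\sum_{r\ge2}\kappa_ry_r$ takes distinct values $\theta_1,\dots,\theta_\mu$ on them. For $\rho>0$, define $p(x)=\sum_rT_d(y_r)$ through

$$x_1=y_1+\sum_{r\ge2}\kappa_ry_r,\qquad x_r=\tfrac13+\rho y_r\quad(r\ge2).$$

The line $x_2=\dots=x_l=\frac13$ meets the interiors of $2^n$ level-$n$ boxes. Let $\mathbf x$ be one of these boxes or an ancestor. There are finitely many such boxes, so it suffices to show that $\mathbf x$ survives for all small $\rho$.

*Step 3 keeps $\mathbf x$.* As $\rho\to0$, $\rho^dp$ converges to a nonzero polynomial that vanishes on the line. This limit has a zero in the interior of $\mathbf x$, so it has a negative Bernstein coefficient. Thus $\lambda(\mathbf x)=\min B_p(\mathbf x)\to-\infty$, whereas $p_{\rm up}\ge-l$.

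*Step 4 keeps $S=\emptyset$.* Let $\theta$ be the midpoint of the first side of $\mathbf x$. Since $D<\mu$, Lagrange interpolation gives real weights $\nu_k$ with $\sum_k\nu_kq(\theta_k)=q(\theta)$ for every univariate $q$ of degree at most $D$.

The critical points $z_k$ of $p$ tend to $(\theta_k,\frac13,\dots,\frac13)$ as $\rho\to0$. For each basis polynomial of multi-degree $(D,\dots,D)$ on $\mathbf x$, we get

$$\sum_k\nu_kb_J(z_k)\longrightarrow b_J(\theta,\tfrac13,\dots,\tfrac13)>0.$$

Fix $\rho$ so small that all these sums are positive. By the implicit function theorem, they remain positive for small $t$ when the $z_k$ are replaced by the nearby critical points $z_k(t)$ of $p+tP_0$. Any $F$ with positive Bernstein coefficients then has $\sum_k\nu_kF(z_k(t))>0$. Hence $F\notin I_\emptyset(t)$. ∎

### C. Theorem 10 (Constrained Rate of Convergence)

Consider an iteration $n$ with $2^{-n}\le\delta$, and write $\eta=\eta_n$. We may assume that the list is nonempty and $p_{\rm lo}<p_{\rm up}$, since otherwise the algorithm stops. Then $p_{\rm lo}=\lambda(\mathbf x)$ for a listed box. Lemma 4(b) gives $z\in\mathbf x$ with

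$$g_i(z)\le\eta,\qquad|h_j(z)|\le\eta,\qquad p(z)\le p_{\rm lo}+\eta. \tag{10}$$

*Part (a).* If $10\eta\le\min\{\epsilon,\epsilon_{\rm eq},\epsilon_{\rm in}\}$, Lemma 4(c) applies with $y=z$. It gives $p_{\rm up}\le p_{\rm lo}+10\eta$, so the algorithm stops.

*Part (b).* We claim there are $c,\tau_0\in(0,1]$ and a neighborhood $U$ of the set of global minimizers in $\mathbf u$ with the following property. For each $z\in U$, some $y^*\in\mathbf u$ satisfies

$$g_i(z+\tau(y^*-z))\le\max\{g_i(z),0\}-c\tau\qquad(0\le\tau\le\tau_0). \tag{11}$$

Near a single minimizer, this follows from the mean value theorem for the active constraints and from continuity for the others. The set of minimizers is compact, so a finite cover proves the claim.

By Theorem 7, $p_{\rm lo}\le p^*$. By compactness, every point satisfying (10) therefore lies in $U$ once $n$ exceeds a threshold that is independent of the tolerances. Increase this threshold so that $\tau:=10\eta/c\le\min\{\tau_0,2^{-n}\}$.

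The point $y=z+\tau(y^*-z)$ lies in $\mathbf x^+$, and (11) gives $g_i(y)\le-9\eta$. Let $K$ be a Lipschitz constant for $p$ and the $h_j$ on $\mathbf u$ in the maximum norm. Then

$$|h_j(y)|\le\eta+K\tau,\qquad p(y)\le p_{\rm lo}+\eta+K\tau.$$

If $10(1+K/c)\eta\le\min\{\epsilon,\epsilon_{\rm eq}\}$, Lemma 4(c) gives $p_{\rm up}\le p_{\rm lo}+\epsilon$. Solving for $n$ proves (b). ∎

### D. Lemma 12 and Theorem 11 (Constrained Memory Usage)

*Proof of Lemma 12.* For each zero $z$ of $I$, let $\mu_z$ be its multiplicity. Let $r(z)$ be the least index for which $z_r$ lies outside the $r$th disc. Put

$$F=\prod_z\big(x_{r(z)}-z_{r(z)}\big)^{\mu_z}.$$

Its degree is $\sum_z\mu_z\le D$. The algebra $\mathbb C[x]/I$ is a product of local algebras of dimensions $\mu_z$, and in each of them the $\mu_z$th power of the maximal ideal is zero. Hence $F\in I$.

Conjugate zeros have the same index and multiplicity, so we can group $F$ into real factors. Let $[a,b]$ be the relevant side of $\mathbf x$. A real zero contributes factors $x_r-v$ with $v\notin[a,b]$. Their two Bernstein coefficients have the same strict sign. A conjugate pair contributes factors $(x_r-v)(x_r-\bar v)$, whose coefficients are

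$$|a-v|^2,\qquad\Big|v-\frac{a+b}2\Big|^2-\frac{(b-a)^2}4,\qquad|b-v|^2.$$

These are positive because $v$ lies outside the disc.

A product of basis polynomials with indices $J,J'$ is a positive multiple of the basis polynomial with index $J+J'$ in the summed multi-degree. Products therefore preserve positivity of all coefficients. So does degree elevation, which is multiplication by $1=\sum_Jb_J$. Thus $F$ or $-F$ is the required polynomial. ∎

*Proof of Theorem 11.* Fix $n$. Finitely many pairs $(\mathbf x,S)$ survive Step 4, and the LP of each is infeasible for all small $t$. Choose one $t$ for which all these LPs are infeasible and Lemma 6 holds.

By Lemmas 6(b) and 12, $\Delta(\mathbf x)$ contains a zero of $I_S(t)$ for each surviving pair. This ideal has at most $D_s$ zeros. A point of $\Delta(\mathbf x)$ has its real part in $\mathbf x$, so each zero accounts for at most $2^l$ level-$n$ boxes. The number of surviving pairs is thus at most

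$$2^l\sum_{s=0}^l\binom msD_s\le(2d)^l\sum_{s=0}^l\binom ms\binom ls=(2d)^l\binom{m+l}l=M.$$

Every listed item has $\mathcal S\ne\emptyset$, which gives the first inequality of the theorem. ∎

### E. Theorem 13 (Perturbed Case)

Suppose iteration $n$ is performed, and write $\eta=\eta_n$. Adding $\phi$ does not change $\zeta$. Call $y\in\mathbf u$ *safe* for $\phi$ if $(g_i+\phi)(y)\le-9\eta$ for all $i$.

*Step 1 (Witnesses).* Every safe $y$ satisfies

$$p_{\rm up}\le(p+\phi)(y)+9\eta. \tag{12}$$

Indeed, if a box containing $y$ was deleted earlier, then $p_{\rm up}<(p+\phi)(y)$ by Lemma 4(a). Otherwise a level-$n$ box containing $y$ is processed, and Lemma 4(c) applies.

By (12) and Lemma 4(b), each listed box contains a *witness*, meaning a point $z$ such that

$$(g_i+\phi)(z)\le\eta,\qquad(p+\phi)(z)\le(p+\phi)(y)+10\eta\quad\text{for every safe }y. \tag{13}$$

For the level-$n$ box with center $q$, let $V_q\subset[0,\sigma]^{l+1}$ be the set of $(a,b)$ for which that box contains a witness. This set is semialgebraic, hence measurable, and

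$$\mathbb E|\mathcal L_n|\le\sigma^{-l-1}\sum_q\operatorname{vol}V_q.$$

*Step 2 (Translates rarely overlap).* Consider the translates $V_q+(-\sigma q,\frac\sigma2\|q\|_2^2)$. Suppose those of $q$ and $q'$ share a point, arising from $\phi$ and $\phi'$ with witnesses $z$ and $z'$. Then

$$\psi(x):=\phi(x)-\phi'(x)=\frac\sigma2\big(\|x-q'\|_2^2-\|x-q\|_2^2\big).$$

Put $k=2^n(q-q')\in\mathbb Z^l$ and $\Gamma=\frac\sigma24^{-n}\sum_r(k_r^2-|k_r|)$. Each coordinate of $z-q$ and $z'-q'$ has magnitude at most $2^{-n-1}$, so

$$\psi(z)\ge\Gamma,\qquad\psi(z')\le-\Gamma.$$

Suppose $\Gamma>10\eta$. Then $(g_i+\phi)(z')\le\eta-\Gamma<-9\eta$, so $z'$ is safe for $\phi$. Likewise, $z$ is safe for $\phi'$. By (13),

$$(p+\phi)(z)\le(p+\phi)(z')+10\eta,\qquad(p+\phi')(z')\le(p+\phi')(z)+10\eta.$$

Adding these gives $2\Gamma\le\psi(z)-\psi(z')\le20\eta$, a contradiction.

Therefore $\sum_r(k_r^2-|k_r|)\le20\zeta/\sigma$. Each term is nonnegative, so $|k_r|\le1+\sqrt{20\zeta/\sigma}$ for every $r$. No point lies in more than $(2+\sqrt{20\zeta/\sigma})^l$ translates.

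*Step 3 (Expected memory).* All translates lie in $[-\sigma,\sigma]^l\times[0,(1+l/2)\sigma]$. Hence

$$\sum_q\operatorname{vol}V_q\le2^l\,(1+l/2)\,\sigma^{l+1}\big(2+\sqrt{20\zeta/\sigma}\big)^l.$$

Since $2\sqrt{20}<9$, this proves (7).

*Step 4 (Stopping).* We may assume $20\eta\le\epsilon$, since otherwise the right side of (8) exceeds one. Fix $a$, and for $b\in\mathbb R$ let

$$v(b)=\min\{p(x)+a\cdot x:\ x\in\mathbf u,\ g_i(x)+a\cdot x+b\le0\}.$$

Set $v(b)=\max_{\mathbf u}p+l\sigma+\epsilon$ when this problem is infeasible. Then $v$ is nondecreasing, and its values lie in an interval of length $R+\epsilon$.

If the algorithm does not stop at iteration $n$, some listed box has $\lambda(\mathbf x)<p_{\rm up}-\epsilon$. By Lemma 4(b), the problem at $b-\eta$ is feasible, and $v(b-\eta)+b\le\lambda(\mathbf x)+\eta$. If the problem at $b+9\eta$ is feasible, (12) gives $p_{\rm up}\le v(b+9\eta)+b+9\eta$. If it is infeasible, $v(b+9\eta)\ge v(b-\eta)+\epsilon$ by definition. In both cases,

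$$v(b+9\eta)-v(b-\eta)\ge\epsilon-10\eta\ge\epsilon/2.$$

By monotonicity, the left side is nonnegative and has integral at most $10\eta(R+\epsilon)$ over $b\in\mathbb R$. The density of $b$ is at most $1/\sigma$. Markov's inequality, followed by averaging over $a$, gives (8). ∎
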